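\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\dz}{dz}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{The Trade-off Between Broadcast Signals and Steady-State Cost in Resource Sharing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stable first-order agents whose saturated inputs are coupled by a known invertible matrix. The agents face an arbitrary constant disturbance and share $k$ real-valued broadcast signals. We bound from below the worst-case relative loss in quadratic steady-state cost of every continuous, time-invariant, finite-dimensional controller that globally stabilizes an equilibrium. The bound is the square of the $(k+1)$-th singular value of the normalized coupling across the worst cut of the network. Whenever this bound is at most $1/100$, low-gain proportional-integral control with anti-windup comes within a factor $80$ of it using $24k$ signals. The trade-off is thereby determined up to constants that depend on neither the size nor the conditioning of the network. We also determine, within a factor two, the number of signals needed to minimize any weighted $q$-norm exactly, for $1<q<\infty$. The bounds are evaluated on a district heating example.
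\end{abstract}

\section{Introduction}
This paper asks how much the users of a capacity-limited network must communicate in order to settle at a good operating point. The question arises in district heating, where a building that opens its valve takes flow away from the others. We use the model of Agner, Hansson, Kergus, Rantzer, Tarbouriech and Zaccarian \cite{source},
\begin{equation}\label{eq:plant}
\dot x=-Ax+B\sat(u)+w .
\end{equation}
Agent $i$ has control error $x_i$ and input $u_i$, the matrix $A$ is diagonal, and $B$ describes the network. When the disturbance $w$ is large, $x=0$ is out of reach, and the controllers decide how the shortage is distributed.

Earlier work on \eqref{eq:plant} pairs one cost with one architecture. For an M-matrix $B$, decentralized PI (proportional-integral) control with anti-windup minimizes certain weighted 1-norms of $x$ without any communication \cite{source}. As noted in \cite[Remark 2]{source}, the cost cannot be prescribed. With one broadcast signal, the equilibrium minimizes $\max_i|x_i|$ for a restricted set of disturbances \cite{fair}. Both optimality results were extended to nonlinear networks in \cite{nonlinear}. The feedback $u=-B^\top x$ minimizes a quadratic cost, but needs a link for every nonzero entry of $B$ \cite{bauso}. In related settings, diagonal-plus-low-rank controllers are optimal for certain problems with identical agents \cite{madjidian}, and anti-windup loops can implement projected gradient flows \cite{hauswirth}. The closest quantitative result is \cite{wang}, which bounds from above the suboptimality of one communication-free gradient controller without input constraints. These works analyze given controllers. They do not say what the best controller can achieve with a given number of signals.

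We answer this question, up to universal constants, for quadratic costs and continuous time-invariant controllers that settle at an equilibrium. The answer is a sequence $\lambda_1\ge\lambda_2\ge\dots$ of singular values taken across the cuts of the network. With $k$ signals the worst-case relative loss is at least $\lambda_{k+1}^2$, even if the sender knows the disturbance and every state. With $24k$ signals it can be made at most $100\lambda_{k+1}^2$. Whenever the latter bound is nontrivial, it is achieved by the PI-controller of \cite{source}, with low gain and a few broadcast sums added to its input.

Counting real-valued messages is classical in economics \cite{mount} and in distributed computation \cite{abelson}. Feedback adds a difficulty: an agent has memory, and it also learns about the others through the plant. Our lower bound therefore uses stability, through a degree argument in the tradition of \cite{brockett,kz,coron}.

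Section \ref{sec:data} defines the problem and the controller, Section \ref{sec:main} states the results, and Section \ref{sec:example} applies them to district heating. Sections \ref{sec:lower}--\ref{sec:exact} contain the proofs, and Section \ref{sec:conc} concludes.

\textit{Notation:} The maps $\sat(u)=\max(\min(u,1),-1)$, $\dz(u)=u-\sat(u)$ and $\sign$ act elementwise, with $\sign(0)=0$. We write $\|\cdot\|_q$ for the $q$-norm, $\|\cdot\|$ for the Euclidean norm and its induced norm, $e_i$ for the unit vectors, and $\ones$ for the vector of ones. The $j$-th largest singular value of a linear map is $\sigma_j$, and it is zero when $j$ exceeds the rank. For $T\subset\{1,\dots,n\}$ with complement $T^c$, the space of vectors supported on $T$ is $\R^T$, and $B_{T^c,T}$ is the submatrix with rows $T^c$ and columns $T$. The orthogonal projections onto $\R^T$ and onto a subspace $\cU$ are $\Pi_T$ and $\Pi_\cU$. The semidefinite order is $\preceq$, and $\deg$ is the Brouwer degree.

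\section{Problem Data and Proposed Controller}\label{sec:data}
We consider the plant \eqref{eq:plant} with $x,u,w\in\R^n$ and prescribed weights $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_n)$.
\begin{assumption}\label{ass}
$A$ and $\Gamma$ are diagonal and positive definite, $B$ is invertible, and $w$ is constant.
\end{assumption}
This covers every M-matrix $B$, that is, every matrix with non-positive off-diagonal entries whose eigenvalues have positive real parts. The weighted static gain is
\[
M=\Gamma A^{-1}B .
\]
For $1\le q\le\infty$, the best steady-state cost is
\begin{equation}\label{eq:opt}
J_q(w)=\min_{x,v}\{\|\Gamma x\|_q:\ -Ax+Bv+w=0,\ -\ones\le v\le\ones\}.
\end{equation}

We compare all controllers of the following kind.
\begin{definition}\label{def:controller}
A controller with $k$ signals consists of local controllers and a coordinator,
\begin{align*}
\dot\xi_i&=F_i(\xi_i,x_i,m), & u_i&=G_i(\xi_i,x_i,m),\quad i=1,\dots,n,\\
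\dot\eta&=F_0(\eta,\xi,x,w), & m&=G_0(\eta,\xi,x,w)\in\R^k .
\end{align*}
The states are real vectors of any finite dimension. The maps are continuous and may depend on $A$, $B$ and $\Gamma$. The controller is admissible if, for each $w\in\R^n$, the closed loop has a globally asymptotically stable equilibrium. The values of $x$ and $\sat(u)$ at this equilibrium are denoted $x^0(w)$ and $v^0(w)$.
\end{definition}
If solutions are not unique, stability refers to all of them. The controller of \cite{source} has $k=0$, and that of \cite{fair} has $k=1$. The controller $u=0$ is always admissible.

\begin{definition}
The loss of an admissible controller is the least $\ell\in[0,1]$ such that
\[
J_2(w)^2\ge(1-\ell)\,\|\Gamma x^0(w)\|^2\qquad\text{for all }w\in\R^n .
\]
The infimum of the loss over admissible controllers with $k$ signals is $\ell_k$.
\end{definition}
The loss is thus the largest fraction of the quadratic cost that could have been avoided. We will relate it to the following property of the plant.

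\begin{definition}
For a set $T$ of agents, let $\cR_T=M\R^T$, and let $\lambda_j(T)$ be the $j$-th singular value of $\Pi_{T^c}$ restricted to $\cR_T$. The leakage numbers and the cut rank of the plant are
\[
\lambda_j=\max_T\lambda_j(T),\qquad \rho=\max_T\,\rank B_{T^c,T}.
\]
\end{definition}
The space $\cR_T$ consists of the steady-state changes that the inputs in $T$ can produce, and $\lambda_j(T)$ measures how much of these changes lands outside $T$. Note that $\lambda_j>0$ exactly when $j\le\rho$.

The controller that we propose for the $q$-norm, $1<q<\infty$, is
\begin{align}
m&=\textstyle\sum_j\beta_jy_j, & g_i&=d_iy_i+\alpha_i^\top m,\label{eq:pi1}\\
\dot z_i&=g_i+\dz(u_i)/p_i, & u_i&=-p_ig_i-r_iz_i,\label{eq:pi2}
\end{align}
where $y_i=\sign(x_i)|\gamma_ix_i|^{q-1}$. The parameters are $p_i,r_i>0$, $d_i\in\R$ and $\alpha_i,\beta_i\in\R^k$. Equation \eqref{eq:pi2} is the controller of \cite{source} with anti-windup gain $1/p_i$, driven by $g_i$ in place of $x_i$. The coordinator only adds up local contributions and does not use $w$. We have $g=\hat M^\top y$, where $\hat M$ can be any sum of a diagonal matrix and a matrix of rank at most $k$.

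\section{Main Results}\label{sec:main}
We begin with a limit that applies to every controller in Definition \ref{def:controller}.
\begin{theorem}[Performance Limit]\label{thm:lower}
Let Assumption \ref{ass} hold. Every admissible controller with $k$ signals has loss at least $\lambda_{k+1}^2$.
\end{theorem}

PI-control reaches this limit up to constants.
\begin{theorem}[Near-Optimality of PI-Control]\label{thm:upper}
Let Assumption \ref{ass} hold and let $\lambda_{k+1}\le1/10$. There is a choice of \eqref{eq:pi1}, with $q=2$ and at most $24k$ signals, with the following property. For any fixed ratios $r_i/p_i$ and all sufficiently small $p_i$, the controller \eqref{eq:pi1}--\eqref{eq:pi2} is admissible and has loss at most $80\lambda_{k+1}^2$.
\end{theorem}

Since no loss exceeds one, the two theorems combine as follows.
\begin{corollary}\label{cor}
Under Assumption \ref{ass}, for every $k\ge0$,
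\[
\tfrac1{100}\,\ell_{24k}\ \le\ \lambda_{k+1}^2\ \le\ \ell_k .
\]
If some admissible controller with $k$ signals has loss $\ell\le1/100$, then an admissible PI-controller \eqref{eq:pi1}--\eqref{eq:pi2} with $24k$ signals has loss at most $80\ell$.
\end{corollary}
In this regime, nonlinear dynamics, extra memory and knowledge of $w$ can improve on PI-control only by constant factors. The constant in Theorem \ref{thm:lower} is sharp for every $k$; see Remark \ref{rem:sharp}.

We next consider exact optimality. Let $k_q$ be the least $k$ for which an admissible controller with $k$ signals achieves $\|\Gamma x^0(w)\|_q=J_q(w)$ for all $w$, with $k_q=\infty$ if there is none.
\begin{theorem}[Exact Optimality]\label{thm:exact}
Let Assumption \ref{ass} hold.
\begin{enumerate}[(i)]
\item If $1<q<\infty$, then $\rho\le k_q\le2\rho$. The upper bound is achieved by \eqref{eq:pi1}--\eqref{eq:pi2} with arbitrary gains $p_i,r_i>0$.
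\item If all minors of $B$ are nonzero, then $\rho=\lfloor n/2\rfloor$ and $k_\infty\ge\lfloor(n-1)/2\rfloor$.
\item If $B$ is an M-matrix, then $k_1=0$ if and only if $M_{j,j}\ge\sum_{i\ne j}|M_{i,j}|$ for all $j$.
\end{enumerate}
\end{theorem}
Part (i) is a design method for prescribed weights. Part (iii) shows that the dominance condition of \cite[Theorem 3]{source}, in non-strict form, is necessary for every admissible decentralized controller. Almost every M-matrix satisfies the hypothesis of (ii). For such a network the 1-norms of \cite{source} need no signals, while every $q$-norm with $q>1$ needs at least $\lfloor(n-1)/2\rfloor$. In particular, for $n\ge5$, no admissible one-signal scheme extends the optimality in \cite{fair} to all disturbances.

\begin{remark}
The proof of Theorem \ref{thm:lower} uses only that the agents in one group $T$ jointly observe their own errors and $k$ further signals. The bound $\lambda_{k+1}(T)^2$ therefore also holds for point-to-point architectures with $k$ scalar links entering $T$. On the other hand, Definition \ref{def:controller} excludes clocks, switching and sustained oscillations. The lower bounds do not cover time multiplexing or signaling by dither.
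\end{remark}

\section{District Heating Example}\label{sec:example}
Consider an even number $n$ of identical buildings with equal weights, and let
\[
B_{i,i}=12,\qquad B_{i,j}=-15\min(i,j)/n^2\quad(i\ne j).
\]
For $n=10$ this is the network simulated in \cite{source}. The matrix $M$ is a multiple of $B$. The off-diagonal entries of each row and column have absolute sum below $7.5$. Hence $k_1=0$, the singular values of $B$ lie in $[4.5,19.5]$, and
\begin{equation}\label{eq:compare}
\sigma_j(B_{T^c,T})/19.5\le\lambda_j(T)\le\sigma_j(B_{T^c,T})/4.5 .
\end{equation}

The $j$-th largest eigenvalue of the $n\times n$ matrix $K_n=[\min(a,b)]$ is $\frac14\sin^{-2}\frac{(2j-1)\pi}{4n+2}\le 9n^2/(4j^2)$. Each $B_{T^c,T}$ is a submatrix of $-15K_n/n^2$, so $\lambda_j\le7.5/j^2$.

For a lower bound, let $T$ be the even indices. Then $B_{T^c,T}=-15H/n^2$, where $H=[\min(2a-1,2b)]=(2L-I)L^\top$ and $L$ is the lower triangular matrix of ones of size $n/2$. Thus $H$ is invertible and $\rho=n/2$. The symmetric part of $H$ is $2K_{n/2}-\frac12I-\frac12\ones\ones^\top$. The singular values of a matrix dominate the eigenvalues of its symmetric part, so interlacing gives
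\[
\sigma_j(H)\ge\frac12\cot^2\frac{(2j+1)\pi}{2n+2}\ge\frac{n^2}{18\pi^2j^2},\qquad 1\le j\le n/4 .
\]
By \eqref{eq:compare}, $\lambda_j\ge1/(250j^2)$ in this range. Corollary \ref{cor} now yields constants $c_1,c_2>0$, independent of $n$, such that
\[
c_1(k+1)^{-4}\le\ell_k\le c_2(k+1)^{-4},\qquad k+1\le n/4 .
\]
Exact quadratic optimality thus needs at least $n/2$ signals. A loss of $\epsilon$ needs a number of order $\epsilon^{-1/4}$ in all sufficiently large networks.

For $n=10$, let $v$ be the indicator vector of the even buildings. Then $\|\Pi_{T^c}Bv\|^2>49$ and $\|Bv\|^2<513$, so $\lambda_1^2>0.095$. Every admissible decentralized controller therefore has a loss above $9.5\%$ on this network.

\section{Proof of the Performance Limit}\label{sec:lower}
In all proofs we take $\Gamma=I$. This is no restriction, since we may replace $x,B,w$ by $\Gamma x,\Gamma B,\Gamma w$. Steady states then satisfy $x=Mv+A^{-1}w$.

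We use the following classical result \cite[Section 52]{kz}. See \cite[Section 11.1]{coron} for vector fields that are merely continuous.
\begin{proposition}\label{prop:index}
If a continuous vector field on $\R^N$ has a globally asymptotically stable equilibrium, then its degree with respect to $0$ on any ball centered at that equilibrium is $(-1)^N$.
\end{proposition}

The key lemma says that a group receiving $k$ signals cannot vary all of its equilibrium inputs and more than $k$ of its equilibrium errors independently.
\begin{lemma}\label{lem:degree}
Consider an admissible controller with $k$ signals, a set $T$, and a subspace $\cU\subset\R^T$ with $\dim\cU>k$. Let $\Omega$ be a bounded open convex set in a Euclidean space of dimension $\dim\cU+|T|$, and let $w:\bar\Omega\to\R^n$ be continuous. Then
\[
\Theta(\omega)=\big(\Pi_\cU x^0(w(\omega)),\ \Pi_Tv^0(w(\omega))\big)\in\cU\times\R^T
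\]
is continuous, and $\deg(\Theta,\Omega,\theta)=0$ for every $\theta\notin\Theta(\partial\Omega)$.
\end{lemma}
\begin{proof}
Write the closed loop as $\dot\chi=\Phi(\chi,w)$, with $\chi=(x,\xi,\eta)\in\R^N$, and let $\chi^0(w)$ be its unique equilibrium. Fix any ball centered at $\chi^0(w)$. By Proposition \ref{prop:index}, $\Phi(\cdot,w')$ has nonzero degree on it for all $w'$ near $w$, so the ball contains $\chi^0(w')$. Hence $\chi^0$ and $\Theta$ are continuous.

Let $\mathcal B$ be the open unit ball of $\R^N$ and write $\theta=(\theta_1,\theta_2)$. On $\bar\Omega\times\bar{\mathcal B}$ define
\[
\Psi(\omega,h)=\big(\Pi_\cU x-\theta_1,\ \Pi_T\sat(u)-\theta_2,\ \Phi\big),
\]
where $x$, $u$ and $\Phi$ are evaluated at the state $\chi^0(w(\omega))+h$ and the disturbance $w(\omega)$. The third component vanishes only when $h=0$.

We deform $\Psi$ in two steps. First we shrink $h$ to $0$ in the first two components. Then we contract $\omega$ to a fixed point of $\Omega$ in the third component. Throughout, a zero requires $h=0$ and $\Theta(\omega)=\theta$, so no zero lies on the boundary. The final map is a Cartesian product, and Proposition \ref{prop:index} gives
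\[
\deg(\Psi,\Omega\times\mathcal B,0)=(-1)^N\deg(\Theta,\Omega,\theta).
\]
It remains to find maps without zeros that are arbitrarily close to $\Psi$, since this forces the degree to be zero.

Let $\xi_T\in\R^s$ and $x_T$ collect the controller states and the errors of the agents in $T$. The components $\Pi_T\sat(u)-\theta_2$ and $(F_i)_{i\in T}$ of $\Psi$ together have the form $K(\xi_T,x_T,m)$, for a continuous map
\[
K:\R^{s+|T|+k}\to\R^{s+|T|}.
\]
On $\bar\Omega\times\bar{\mathcal B}$ the argument of $K$ stays in a compact set. Approximate $K$ uniformly on this set by a polynomial map $K'$.

The condition $\Pi_\cU x=\theta_1$ confines $(\xi_T,x_T,m)$ to an affine space of dimension $s+|T|+k-\dim\cU<s+|T|$. The image of this space under $K'$ has measure zero, so it misses arbitrarily small vectors $c$. Replace the components $K$ of $\Psi$ by $K'-c$ and keep all others. The resulting map has no zero, and it is as close to $\Psi$ as we wish.
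\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
Suppose that the loss is $\ell<\lambda^2$, where $\lambda=\lambda_{k+1}(T)$ for some $T$. We construct disturbances that contradict Lemma \ref{lem:degree}.

Let $[O_1\ O_2]$ be an orthogonal matrix such that the columns of $O_1$ span $\cR_T$. Let $H$ be the square matrix formed by the rows $T$ of $O_1$. Then $O_1^\top\Pi_{T^c}O_1=I-H^\top H$, while the $T\times T$ block of $O_2O_2^\top$ is $I-HH^\top$. These matrices have the same eigenvalues. Hence $\Pi_T$ restricted to $\cR_T^\perp$ has $(k+1)$-th singular value $\lambda$. There is therefore a subspace $\cX\subset\cR_T^\perp$ of dimension $k+1$ on which $\|\Pi_Ta\|\ge\lambda\|a\|$. Put $\cU=\Pi_T\cX$. Then $\dim\cU=k+1$, and $\Pi_\cU a=\Pi_Ta$ for $a\in\cX$.

Fix $r>0$ with $r\|M^{-1}\|\big(1+1/\sqrt{1-\ell}\big)<1$, and let
\[
\Omega=\{(a,b)\in\cX\times\R^T:\ \|a\|<r,\ \|b\|<1\}.
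\]
The vector $\mu=-M^\top a$ vanishes on $T$, because $a\perp\cR_T$. For a small $\tau>0$ define
\[
v^*=b+\sat(\mu/\tau),\qquad x^*=-\tau M^{-\top}\dz(\mu/\tau),
\]
and take the disturbance
\begin{equation}\label{eq:w}
w=B(M^{-1}x^*-v^*).
\end{equation}
It depends continuously on $(a,b)$ and makes $(x^*,v^*)$ feasible in \eqref{eq:opt}. Every feasible pair $(x,v)$ satisfies
\begin{equation}\label{eq:proj}
x^{*\top}(x-x^*)=-\tau\dz(\mu/\tau)^\top(v-v^*)\ge0 ,
\end{equation}
so $J_2(w)=\|x^*\|$. Moreover $x^*=a+O(\tau)$, uniformly on $\bar\Omega$. The definition of the loss and \eqref{eq:proj} then give
\begin{equation}\label{eq:two}
\|x^0\|\le\frac{\|a\|}{\sqrt{1-\ell}}+O(\tau),\qquad a^\top x^0\ge\|a\|^2-O(\tau).
\end{equation}

We now examine $\partial\Omega$ for small $\tau$. By \eqref{eq:two} and the choice of $r$, we have $\|v^0-v^*\|\le\|M^{-1}\|\,\|x^0-x^*\|<1$. Where $\|b\|=1$ we have $b^\top v^*=1$, and therefore $b^\top\Pi_Tv^0>0$. Where $\|a\|=r$, \eqref{eq:two} gives
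\[
(\Pi_Ta)^\top\Pi_\cU x^0=a^\top x^0-(\Pi_{T^c}a)^\top x^0\ge r^2\Big(1-\sqrt{\tfrac{1-\lambda^2}{1-\ell}}\Big)-O(\tau)>0 .
\]
The straight-line homotopy from $\Theta$ to the linear isomorphism $(a,b)\mapsto(\Pi_Ta,b)$ thus has no zero on $\partial\Omega$. Hence $\deg(\Theta,\Omega,0)=\pm1$, which contradicts Lemma \ref{lem:degree}.
\end{proof}

\section{Proof of Near-Optimality of PI-Control}\label{sec:upper}
The number $\lambda_{k+1}$ lets each cut discard its own $k$ directions. The main task is to find one set of $O(k)$ directions that serves all cuts at once. For this we use the following tool, proved in the appendix.

\begin{lemma}\label{lem:compress}
Let $W_1,\dots,W_n\in\R^{n\times n}$ satisfy $\sigma_{h+1}(\sum_i\varepsilon_iW_i)\le\theta$ for all $\varepsilon\in\{-1,1\}^n$. Then there are orthogonal projections $Q$ and $Q'$, each with kernel of dimension at most $4h$, such that
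\[
\textstyle\sum_i\|QW_iQ'y\|^2\le8\theta^2\|y\|^2\qquad\text{for all }y\in\R^n .
\]
\end{lemma}
This is a singular-value form of the lower noncommutative Khintchine inequality \cite{lpp,pr}, and we claim no priority for it. Our proof combines a fourth-moment estimate with the idea of operator scaling \cite{gurvits}, through a fixed-point equation similar to the one in \cite{helton}.

\begin{lemma}\label{lem:approx}
If $\lambda=\lambda_{k+1}\le1/10$, then there is a matrix $E$ with $\|E\|^2\le80\lambda^2$ such that $(I-E)M$ is the sum of a diagonal matrix and a matrix of rank at most $24k$.
\end{lemma}
\begin{proof}
Let $W_i=Me_ie_i^\top M^{-1}-e_ie_i^\top$. Given signs $\varepsilon$, put $T=\{i:\varepsilon_i=1\}$ and $\Sigma=\Pi_T-\Pi_{T^c}$. Then $W=\sum_i\varepsilon_iW_i=M\Sigma M^{-1}-\Sigma$.

On a subspace of codimension at most $k$ in $\cR_T$ we have $\|\Pi_{T^c}a\|\le\lambda\|a\|$. On a subspace of codimension at most $k$ in $\cR_{T^c}$ we have $\|\Pi_Tb\|\le\lambda\|b\|$. Since $\cR_T\oplus\cR_{T^c}=\R^n$, the sums $y=a+b$ of such vectors form a subspace of codimension at most $2k$. For these $y$ we have $M\Sigma M^{-1}y=a-b$, so
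\[
Wy=2\Pi_{T^c}a-2\Pi_Tb,\qquad \|Wy\|^2\le4\lambda^2(\|a\|^2+\|b\|^2).
\]
Also $|a^\top b|\le2\lambda\|a\|\|b\|$, which gives $\|y\|^2\ge(1-2\lambda)(\|a\|^2+\|b\|^2)$. Therefore $\sigma_{2k+1}(W)^2\le4\lambda^2/(1-2\lambda)\le5\lambda^2$.

Lemma \ref{lem:compress} now provides $Q$ and $Q'$, with kernels of dimension at most $8k$, such that $\sum_i\|QW_iy\|^2\le40\lambda^2\|y\|^2$ on the range of $Q'$. Let $\mathcal I=\{i:Q_{i,i}\ge1/2\}$. Since $\sum_i(1-Q_{i,i})\le8k$, at most $16k$ indices lie outside $\mathcal I$. Define a diagonal matrix $D$ by $D_{i,i}=(QM)_{i,i}/Q_{i,i}$ for $i\in\mathcal I$, and $D_{i,i}=0$ otherwise. For $i\in\mathcal I$,
\[
e_i^\top QW_iy=-Q_{i,i}\,(y-DM^{-1}y)_i,\qquad (e_i^\top QW_iy)^2\le Q_{i,i}\|QW_iy\|^2 .
\]
Hence $(y-DM^{-1}y)_i^2\le2\|QW_iy\|^2$. Summing over $\mathcal I$ shows that
\[
E=\Pi_{\mathcal I}(I-DM^{-1})Q'
\]
satisfies $\|E\|^2\le80\lambda^2$. Finally, $(I-E)M-D=(I-DM^{-1}-E)M$ has rank at most $16k+8k$.
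\end{proof}

We next record two properties of \eqref{eq:pi1}--\eqref{eq:pi2} that hold for any $\hat M$ and $q$. Let $P$ and $R$ be the diagonal matrices of the gains $p_i$ and $r_i$. With $C=RP^{-1}$, $\zeta=-Rz$ and $v=\sat(u)$, the controller reads
\[
u=\zeta-Pg,\qquad\dot\zeta=C\Delta,\qquad\Delta=v-\zeta .
\]
An equilibrium is given by $\zeta^0=v^0$, $x^0=Mv^0+A^{-1}w$ and $v^0=\sat(v^0-Pg^0)$. One exists by Brouwer's theorem on $[-1,1]^n$. The last condition is equivalent to
\begin{equation}\label{eq:vi}
g^{0\top}(v-v^0)\ge0\qquad\text{for all }v\in[-1,1]^n .
\end{equation}

Let a tilde denote the deviation from such an equilibrium. Since $\tilde u_i\tilde v_i\ge\tilde v_i^2$, we have $\tilde g^\top\tilde v=(\tilde\zeta-\tilde u)^\top P^{-1}\tilde v\le-\Delta^\top P^{-1}\tilde v$. The function $V_c=\frac12\tilde\zeta^\top R^{-1}\tilde\zeta$ has derivative $\Delta^\top P^{-1}\tilde\zeta$, and $\Delta=\tilde v-\tilde\zeta$. Thus
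\begin{equation}\label{eq:passive}
\dot V_c\le-\tilde g^\top\tilde v-\Delta^\top P^{-1}\Delta .
\end{equation}

\begin{lemma}\label{lem:pi}
Let $q=2$ and $\hat M=(I-E)M$ with $\delta=\|E\|<1$. For each $C$ there is $\bar p>0$ such that, if all $p_i\le\bar p$, the controller \eqref{eq:pi1}--\eqref{eq:pi2} is admissible and has loss at most $\delta^2$.
\end{lemma}
\begin{proof}
Use the coordinates $\phi=M\tilde\zeta$ and $\psi=\tilde x-\phi$. Then
\[
\dot\psi=-A\psi+(AM-MC)\Delta,\qquad \tilde g^\top\tilde v=(\phi+\psi)^\top(I-E)(\phi+M\Delta).
\]
Let $V=V_c+\frac\kappa2\psi^\top A^{-1}\psi$ with $\kappa=2/(1-\delta)$. By \eqref{eq:passive},
\begin{align*}
\dot V\le{}&-(1-\delta)\|\phi\|^2+2\|\phi\|\|\psi\|-\kappa\|\psi\|^2\\
&+c\,(\|\phi\|+\|\psi\|)\|\Delta\|-\|\Delta\|^2/\bar p ,
\end{align*}
where $c$ depends only on $A$, $M$, $C$ and $\delta$. The first line is negative definite in $(\|\phi\|,\|\psi\|)$. For small $\bar p$, chosen independently of $w$, the whole right-hand side is therefore negative definite in $(\|\phi\|,\|\psi\|,\|\Delta\|)$. Since $V$ is a positive definite quadratic form, the equilibrium is globally exponentially stable.

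Let $(x^*,v^*)$ solve \eqref{eq:opt} and put $h=x^*-x^0=M(v^*-v^0)$. By \eqref{eq:vi}, $x^{0\top}(I-E)h\ge0$, so $x^{0\top}h\ge-\delta\|x^0\|\|h\|$. Hence
\[
\|x^*\|^2\ge\|x^0\|^2-2\delta\|x^0\|\|h\|+\|h\|^2\ge(1-\delta^2)\|x^0\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Take $E$ from Lemma \ref{lem:approx}. Then $\hat M=(I-E)M$ can be realized in \eqref{eq:pi1} with $24k$ signals, and $\|E\|^2\le80\lambda_{k+1}^2<1$. Lemma \ref{lem:pi} gives the result.
\end{proof}

\begin{remark}\label{rem:sharp}
Theorem \ref{thm:lower} can hold with equality. Let $M$ be block diagonal with blocks $\big(\begin{smallmatrix}1&0\\-b_j&1\end{smallmatrix}\big)$, where $b_1\ge b_2\ge\dots>0$, and let $k<n/2$. Taking $T$ to be the odd indices gives $\lambda_{k+1}^2\ge b_{k+1}^2/(1+b_{k+1}^2)$. Form $\hat M$ by keeping the first $k$ blocks and replacing the others by $\mathrm{diag}(1,1/(1+b_j^2))$. This uses $k$ signals and gives $\|E\|^2=b_{k+1}^2/(1+b_{k+1}^2)$. By Lemma \ref{lem:pi} and Theorem \ref{thm:lower}, $\ell_k=\lambda_{k+1}^2$.
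\end{remark}

\section{Proof of Exact Optimality}\label{sec:exact}
The cut rank of a matrix and its least rank after a change of the diagonal are compared by Karam \cite[Section 4]{karam}, who calls them the disjoint rank and the essential rank. We need the following form of this comparison. The appendix derives it from a theorem of Lov\'asz.
\begin{lemma}\label{lem:rank}
There is a diagonal matrix $D$ with $\rank(M-D)\le2\rho$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exact}}]
\emph{(i), upper bound.} By Lemma \ref{lem:rank} we can take $\hat M=M$ with $2\rho$ signals. The vector $y$ in \eqref{eq:pi1} is the gradient of the strictly convex function $f(x)=\|x\|_q^q/q$. Thus \eqref{eq:vi} is the optimality condition for \eqref{eq:opt}, and the equilibrium is optimal. The function
\[
V=V_c+\sum_i\frac{1}{A_{i,i}}\Big(\frac{|x_i|^q-|x_i^0|^q}{q}-y_i^0\tilde x_i\Big)
\]
is positive definite and radially unbounded. The sum has derivative $-\tilde y^\top\tilde x+\tilde g^\top\tilde v$, so \eqref{eq:passive} gives
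\[
\dot V\le-\tilde y^\top\tilde x-\Delta^\top P^{-1}\Delta ,
\]
where $\tilde y^\top\tilde x>0$ for $\tilde x\ne0$. The equilibrium is therefore stable and all solutions are bounded. Along a solution, every continuous function of the state is then uniformly continuous in time. Barbalat's lemma gives first $\tilde x\to0$ and $\Delta\to0$, and then $\dot x\to0$. Since $B$ is invertible, $\tilde v\to0$, and so $\tilde\zeta\to0$.

\emph{(i), lower bound.} Assume $\rho\ge1$. Start from a cut of rank $\rho$ and keep $\rho$ independent columns. This gives a set $T$ with $|T|=\rho$ for which $M_{T^c,T}$ has full column rank. Hence there is a linear map $K:\R^T\to\R^n$ with $\Pi_TKa=a$ and $\Pi_TM^\top Ka=0$.

Choose a closed ball in $\R^T$ on which $\sign(M^\top Ka)$ is constant. For $a$ in this ball and $b$ in the closed unit ball of $\R^T$, put
\[
x^*=(\nabla f)^{-1}(Ka),\qquad v^*=b-\sign(M^\top Ka),
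\]
and define $w$ by \eqref{eq:w}. Then $(M^\top\nabla f(x^*))^\top(v-v^*)\ge0$ for all $v\in[-1,1]^n$, so $(x^*,v^*)$ is the unique solution of \eqref{eq:opt}. For an exactly optimal controller and $\cU=\R^T$, the map of Lemma \ref{lem:degree} is thus $\Theta(a,b)=((\nabla f)^{-1}(a),b)$. It is continuous and injective, so it has degree $\pm1$ at the image of an interior point. Lemma \ref{lem:degree} forces $k\ge|T|=\rho$.

\emph{(ii).} Every submatrix of $M$ has full rank, so $\rho=\lfloor n/2\rfloor$. Assume $n\ge3$, take any $T$ with $|T|=\lfloor(n-1)/2\rfloor$, and write $S=T^c$. Then $|S|>|T|$. For $i\in S$, both $M_{S\setminus\{i\},T}$ and $M_{S,T\cup\{i\}}$ have full column rank. Hence neither $e_i$ nor $\Pi_SMe_i$ lies in the range of $M_{S,T}$. A generic $y\in\R^S$ orthogonal to this range therefore satisfies $\Pi_TM^\top y=0$, and has $y_i\ne0$ and $(M^\top y)_i\ne0$ for all $i\in S$.

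For $a,b$ in the closed unit ball of $\R^T$, put $x^*=a+\sign(y)$ and $v^*=b-\sign(M^\top y)$, and define $w$ by \eqref{eq:w}. Any feasible pair with $\|x\|_\infty\le1=\|x^*\|_\infty$ satisfies
\[
\|y\|_1\ge y^\top x=\|y\|_1+(M^\top y)^\top(v-v^*)\ge\|y\|_1 .
\]
Equality forces $(x,v)$ to agree with $(x^*,v^*)$ on $S$. Since $M_{S,T}$ is injective, they agree everywhere. Thus $(x^*,v^*)$ is the unique optimum, and for an exactly optimal controller $\Theta$ is the identity. Lemma \ref{lem:degree} forces $k\ge|T|$.

\emph{(iii).} The stated condition is $\ones^\top M\ge0$. By \cite[Theorems 2 and 3, Remark 2]{source}, there is an admissible decentralized PI-controller whose equilibrium minimizes $\|\Gamma'x\|_1$ for every positive diagonal $\Gamma'$ with $\ones^\top\Gamma'M>0$, and at least one such matrix $\Gamma_0$ exists. If $\ones^\top M\ge0$, apply this with $\Gamma'=I+\epsilon\Gamma_0$ and let $\epsilon\downarrow0$. This gives $k_1=0$.

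Conversely, suppose that $\ones^\top Me_j<0$ and that an admissible controller with $k=0$ is exactly optimal. Take $w=-cA\ones$, with $c$ so large that all feasible $x$ have negative entries. The cost $-\ones^\top x$ is then increasing in $v_j$, so $v_j^0=-1$ and $x_j^0<0$. For $w=cA\ones$ with $c$ large, all entries of $x^0$ are positive.

Combine $(\xi_j,x_j)$ from the first equilibrium with $(\xi_i,x_i)$, $i\ne j$, from the second. Since $k=0$, the combination is a rest point of the plant and the local controllers for the disturbance $Ax-Bv$. By admissibility, $(x,v)$ equals $(x^0,v^0)$ for this disturbance. But here $v_j=-1$, $x_j<0$, and $x_i>0$ for $i\ne j$. Since $M_{j,j}>0\ge M_{i,j}$, a small increase of $v_j$ lowers the cost. This is a contradiction.
\end{proof}

\section{Conclusions}\label{sec:conc}
For saturated first-order agents with invertible coupling, we determined up to universal constants how the worst-case quadratic steady-state loss depends on the number of broadcast signals. The result covers all continuous, time-invariant, finite-dimensional controllers that globally stabilize an equilibrium. When the achievable loss is at most $1\%$, anti-windup PI-control with broadcast sums is within constant factors of the best of them. For generic M-matrices, exact minimization of a weighted $q$-norm with $q>1$ needs a number of signals that grows linearly with the network size. This shows how special the communication-free optimality in \cite{source} is.

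Several questions remain open. We have not optimized the constants $24$ and $100$, and the exact value of $k_q$ between $\rho$ and $2\rho$ is not determined here. Our design uses the matrix $B$, and we do not give an efficient algorithm for computing it. It would also be useful to find the corresponding trade-off for other norms, for restricted sets of disturbances, and for the nonlinear networks of \cite{nonlinear}.

\appendix
\section*{Appendix}
This appendix proves the two matrix lemmas used above.

\begin{proof}[\textbf{Proof of Lemma \ref{lem:compress}}]
The case $\theta=0$ follows from the case $\theta>0$, because the orthogonal projections of a given rank form a compact set. By scaling we may therefore assume $\theta^2=1/8$.

Let $\varphi(t)=1/\max(1,t)$, applied to symmetric matrices through their eigenvalues. The pairs $(Y,Z)$ with $0\preceq Y\preceq I$ and $0\preceq Z\preceq I$ form a compact convex set. Brouwer's theorem gives such a pair with
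\[
Y=\varphi(H),\quad Z=\varphi(H'),\qquad H=\sum_iW_iZW_i^\top,\quad H'=\sum_iW_i^\top YW_i .
\]
Put $X_i=Y^{1/2}W_iZ^{1/2}$. Then
\begin{equation}\label{eq:var}
\sum_iX_iX_i^\top=H\varphi(H)\preceq I,\qquad\sum_iX_i^\top X_i=H'\varphi(H')\preceq I .
\end{equation}
Let $Q$ and $Q'$ be the spectral projections of $H$ and $H'$ for the interval $[0,1]$. Then $QY^{1/2}=Q$ and $Z^{1/2}Q'=Q'$, so $QW_iQ'=QX_iQ'$. The claimed inequality follows from \eqref{eq:var}.

It remains to bound the rank $s$ of $\Pi=I-Q'$. The bound for $I-Q$ follows by transposition. Let $X=\sum_i\varepsilon_iX_i$ with independent uniform signs, and let $G=X^\top X$. The matrix $\E G=H'\varphi(H')$ is the identity on the range of $\Pi$, so $\E\tr(\Pi G)=s$. The inequality $(N+N^\top)^2\preceq2(NN^\top+N^\top N)$, together with \eqref{eq:var}, gives
\begin{align*}
\E G^2&=\Big(\sum_iX_i^\top X_i\Big)^2+\sum_{i<j}\big(X_i^\top X_j+X_j^\top X_i\big)^2\\
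&\preceq I+2\sum_{i\ne j}X_i^\top X_jX_j^\top X_i\preceq3I .
\end{align*}
Let $\Xi$ be the spectral projection of $G$ for $(1/8,\infty)$. Since $Y$ and $Z$ are contractions, $\sigma_{h+1}(X)\le\theta$, and so $\rank\Xi\le h$. We have $G\preceq I/8+G\Xi$. The Cauchy--Schwarz inequality now yields
\[
s=\E\tr(\Pi G)\le\frac s8+\sqrt{\E\tr(\Pi G^2)}\,\sqrt{\E\tr\Xi}\le\frac s8+\sqrt{3sh}.
\]
Hence $s\le192h/49\le4h$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem:rank}}]
We use the following theorem of Lov\'asz \cite{lovasz}. Let $(L_i)$ be a finite family of two-dimensional subspaces of $\R^n$, and let $\nu$ be the largest number of them whose sum is direct. Then there are a subspace $K$ and a partition $(\mathcal I_l)$ of the indices such that, with $K_l=K+\sum_{i\in\mathcal I_l}L_i$,
\[
\nu=\dim K+\sum_l\Big\lfloor\frac{\dim K_l-\dim K}{2}\Big\rfloor .
\]

Apply it to $L_i=\mathrm{span}\{e_i,Me_i\}$, omitting those $i$ for which $Me_i$ is a multiple of $e_i$. The sum of the $L_i$, $i\in T$, is direct exactly when $M_{T^c,T}$ has full column rank. Hence $\nu\le\rho$.

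If $\dim K_l-\dim K$ is even, put $K_l'=K_l$. If it is odd, let $K_l'$ be a hyperplane of $K_l$ that contains $K$ and avoids the finitely many $e_i$ with $i\in\mathcal I_l$ and $e_i\notin K$. In both cases $Me_i\in K_l'+\R e_i$ for all these $i$. The subspace
\[
K'=K+\mathrm{span}\{Me_i:e_i\in K\}+\sum_lK_l'
\]
therefore satisfies $Me_i\in K'+\R e_i$ for every $i$. At most $\dim K$ unit vectors lie in $K$, so $\dim K'\le2\nu$. Choose $D_{i,i}$ such that $Me_i-D_{i,i}e_i\in K'$. Then all columns of $M-D$ lie in $K'$, and $\rank(M-D)\le2\rho$.
\end{proof}

\end{document}
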